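# Staggered Momentum and the Value of a Buffer in Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much acceleration $N$ momentum buffers can give in a game that mixes cooperative and adversarial dynamics. We consider all recurrently linked momentum methods with constant coefficients, on quadratic zero-sum games with condition number $\kappa$ and adversarialness $\gamma\in(0,1)$. We determine the optimal convergence time for every $N$ and $\kappa$, up to a factor depending only on $\gamma$. It is a power of $\kappa$ whose exponent is a ratio of elliptic integrals. While memory is scarce, each buffer gives a speedup of $\cot^2(\gamma\pi/4)$. We also show that letting the two players use different coefficients is worth exactly as much as doubling the number of buffers. Both optima are attained by unlinked buffers with real, nonnegative momenta.

## 1 Introduction

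For minimizing a quadratic, one momentum buffer reduces the convergence time from $\kappa$ to $\sqrt\kappa$ [1], and more buffers do not help [2]. In games, the Jacobian of the joint-gradient has complex eigenvalues, and it is less clear what an optimizer should store.

Lorraine, Acuna, Vicol and Duvenaud [3] introduced *recurrently linked momentum*, in which several buffers feed into one another. It contains classical, negative [4] and aggregated [5] momentum. They studied one two-buffer case, complex momentum, and left the analysis of the others open. They also compared optimizers as the largest eigenvalue phase varies, and suggested that each player might benefit from its own momentum.

These ideas lead to a question about the whole family. *At a given adversarialness, what is one more buffer worth, and what is it worth to tune the players separately?* We answer both parts with matching upper and lower bounds.

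Intuitively, a buffer speeds up learning over one band of time scales, and uses up stability margin in that band. Adversarialness limits the margin, so the bands must be narrow and spread apart. Instability in a zero-sum game involves both players, so one player can use margin that the other leaves unused.

### Contributions

- We find the optimal convergence time of $N$-buffer momentum, with constants uniform in $N$ and $\kappa$.
- We show that $N$ buffers tuned separately for each player are equivalent to $2N$ buffers with shared coefficients. The optimum is attained by *staggered momentum*, which interleaves the players' time scales.
- We show that the lower bound already holds on purely cooperative games, for any method that avoids diverging on the mixed ones.
- We find the memory needed for full acceleration. It has order $\log\kappa\log\log\kappa$, and we give the leading constant.

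## 2 Background

Each player $P\in\{A,B\}$ has parameters $\boldsymbol\omega_P$, a gradient $\boldsymbol g_P$, and $N_P$ buffers. The simultaneous update is

$$
\boldsymbol\mu^{j+1}_{(i)}=\sum_l M_{il}\,\boldsymbol\mu^j_{(l)}-b_i\,\boldsymbol g_P^j,\qquad
\boldsymbol\omega_P^{j+1}=\boldsymbol\omega_P^j+\sum_i\alpha_i\,\boldsymbol\mu^{j+1}_{(i)}. \tag{RLM}
$$

The coefficients $(M,b,\alpha)$ are arbitrary real constants and may depend on $P$. We call the method *shared* if they do not.

Aggregated momentum has $M=\operatorname{diag}(\beta_i)$ with $\beta_i\in[0,1)$, $b_i=1$ and $\alpha_i>0$. Complex momentum has two buffers, with $M$ a scaled rotation. Optimistic gradient is also a two-buffer method.

### 2.1 Game Formulations

We use a version of the interpolating game in [3, Section 4.2], without assuming that its matrices are diagonal:

$$
\min_{\boldsymbol x}\max_{\boldsymbol y}\ \tfrac12\boldsymbol x^\top H_A\boldsymbol x+\boldsymbol x^\top C\boldsymbol y-\tfrac12\boldsymbol y^\top H_B\boldsymbol y,
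\qquad J=\begin{bmatrix}H_A&C\\-C^\top&H_B\end{bmatrix}.
$$

Here $J$ is the Jacobian of the joint-gradient. Fix an *adversarialness* $\gamma\in(0,1)$, and put

$$\theta=\gamma\pi/2,\qquad \delta=\pi/2-\theta .$$

The class $\mathcal G(\kappa,\gamma)$ contains the games, of any dimension, with

$$
I\preceq H_A,H_B\preceq\kappa I,\qquad \|H_A^{-1/2}CH_B^{-1/2}\|\le\tan\theta .
$$

The second condition is equivalent to $|\arg v^*Jv|\le\theta$ for all complex $v\ne0$. The eigenvalues occurring in the class fill the set

$$S=\{\lambda:1\le\Re\lambda\le\kappa,\ |\arg\lambda|\le\theta\}.$$

Games with $C=0$ are purely cooperative.

On these games, (RLM) multiplies the buffers and parameters by a fixed matrix $R$. Suppose its spectral radius satisfies $\rho(R)\le\rho<1$ on a class of games. We then say that the method has *convergence time*

$$T=\frac{1+\rho}{1-\rho}$$

on that class. Asymptotically, about $T/2$ iterations reduce the error by a factor of $e$.

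### 2.2 Limitations of Existing Results

**One buffer:** Polyak momentum is optimal when the spectrum fills an ellipse [6, 7]. This does not determine what further buffers achieve on other shapes.

**Unrestricted memory:** Conformal mapping gives the best rate of methods that treat the players alike [7, 8]. The resulting lower bounds do not depend on the number of buffers.

**Separate optimizers:** When the players use different coefficients, the spectrum of $J$ no longer determines the rate. Lower bounds based on that spectrum then do not apply.

### 2.3 Coming up with the Method

**One band per buffer:** In the frequency domain, a buffer can contribute a factor $(s+e^u)/(s+e^v)$ with $u<v$. The modulus of this factor grows by $e^{v-u}$ along the imaginary axis, which widens the range of curvatures we can handle. It also adds phase near the log-frequency band $[u,v]$.

**Sharing the margin:** With shared coefficients, the added phase must stay below $\delta$. With separate coefficients, the two added phases need only satisfy

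$$
\ell(\psi_A)+\ell(\psi_B)<2\ell(\delta),\qquad \ell(\psi):=\operatorname{arsinh}(\tan\psi). \tag{1}
$$

We therefore space the bands evenly, assign them to the players in turn, and make each twice as wide.

## 3 Staggered Momentum

We state the results here and prove them in the Appendix.

### 3.1 Dynamics and Optimal Rates

For each player, define

$$p_P(z)=(z-1)\det(zI-M),\qquad q_P(z)=z\,\alpha^\top\operatorname{adj}(zI-M)\,b .$$

Then $\deg p_P=N_P+1$ and $\deg q_P\le N_P$. Eliminating the buffers gives

$$
\det(zI-R)=\det\big(\operatorname{diag}(p_AI,p_BI)+\operatorname{diag}(q_AI,q_BI)\,J\big). \tag{2}
$$

Our rates use the elliptic integrals

$$
F(\delta,k)=\int_0^\delta\frac{dt}{\sqrt{1-k^2\sin^2t}},\qquad K=F(\tfrac\pi2,k),\qquad K'=F(\tfrac\pi2,k'),\qquad k'=\sqrt{1-k^2}.
$$

For $n\ge1$ and $\kappa>1$, define

$$
\boxed{\ T_n(\kappa)=\kappa^{\frac{K}{K+F(\delta,k)}},\quad\text{where }k\in(0,1)\text{ solves }\ \pi\,\frac{K+F(\delta,k)}{K'}=\frac{\log\kappa}{n}.\ } \tag{3}
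$$

The left side of the equation for $k$ increases from $0$ to $\infty$, so the solution is unique. We set $T_n(\kappa)=1$ for $\kappa\le1$.

**Theorem 1 (Lower bound).** *Consider the games in $\mathcal G(\kappa,\gamma)$ with one parameter per player. Suppose a method (RLM) has $\rho(R)\le1$ on all of them, and has convergence time $T$ on those with $C=0$. Then*

$$T\ge T_{N_A+N_B+2}(\kappa/4).$$

*If the method is shared and has $N$ buffers, then $T\ge T_{N+1}(\kappa/4)$.*

**Theorem 2 (Upper bound).** *There is a constant $C_\gamma$ such that the following hold for all $N\ge1$ and $\kappa\ge1$.*

1. *Some shared aggregated momentum with at most $N$ buffers has convergence time at most $C_\gamma T_N(\kappa)$ on $\mathcal G(\kappa,\gamma)$. The same bound holds for every real Jacobian with spectrum in $S$.*
2. *Some pair of aggregated momentum methods, with at most $N$ buffers per player, has convergence time at most $C_\gamma T_{2N}(\kappa)$ on $\mathcal G(\kappa,\gamma)$.*

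**Corollary 1 (Separate tuning doubles the memory).** *The optimal convergence time of (RLM) on $\mathcal G(\kappa,\gamma)$ with $N$ buffers per player is*

$$
\Theta_\gamma\big(T_N(\kappa)\big)\ \text{ with shared coefficients},\qquad
\Theta_\gamma\big(T_{2N}(\kappa)\big)\ \text{ with separate coefficients}.
$$

The two kinds of method have the same storage and the same cost per step. The class is also symmetric in the players, so the gain does not come from one player being better conditioned.

### 3.2 What about Complex Momentum?

In the experiments of [3], almost-positive complex momentum approaches acceleration on cooperative games and still converges on adversarial ones. Theorem 1 limits how far this can extend as $\kappa$ grows. Together with Corollary 2 below, it shows that any shared tuning of complex momentum that is stable on $\mathcal G(\kappa,\gamma)$ has

$$T\ge\tfrac14\,\kappa\tan^6(\theta/2)$$

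even on the cooperative games in the class. More generally, no fixed number of buffers improves on linear dependence on $\kappa$.

By Theorem 2, recurrent links, complex coefficients and negative coefficients gain at most a constant factor over the best aggregated momentum. This factor does not grow with $N$.

### 3.3 Implementing Staggered Momentum

Algorithm 1 gives the coefficients for Theorem 2. The choice $m=1$ gives the shared method, and $m=2$ gives staggered momentum. The constant $D$ is sufficiently large and depends only on $\gamma$.

> **Algorithm 1: Choosing the coefficients**
>
> 1. Set $n=mN$, $X=\log T_n(e^D\kappa)$, $\tau=X/n$ and $w=(\log\kappa+D-X)/n$.
> 2. Set $\varepsilon=e^{-X-2D}$, $\rho=\frac{1-\varepsilon}{1+\varepsilon}$ and $L=1+2\log\cot\frac\theta2$.
> 3. For $j\in\mathbb Z$, let $I_j$ be the interval of length $mw$ centered at $y_j=-X-D+j\tau$. If $m=1$, give every interval to both players. If $m=2$, give even $j$ to $A$ and odd $j$ to $B$.
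> 4. Each player keeps its intervals contained in $[\xi_-,\xi_+]=[y_0+L,\ y_n-L]$. If this leaves $N$ intervals, it drops one.
> 5. With $c_P>0$ chosen so that $|f_P(ie^{\xi_-})|=\frac12$, set
> $$f_P(s)=c_P\,\frac{s-\varepsilon}{1-s}\prod_{[u,v]\text{ kept by }P}\frac{s+e^u}{s+e^v}.$$
> 6. Read the step sizes and momenta from the partial fraction expansion
> $$\frac{z-1}{z\,f_P\big(\frac{z-\rho}{z+\rho}\big)}=\sum_i\frac{\alpha_i}{z-\beta_i}.$$

### 3.4 Scope and Limitations

The results concern constant coefficients, simultaneous updates and one exact gradient per step. They do not give lower bounds for schedules, alternating updates or adaptive methods.

We measure asymptotic rates, so the guarantees are local for nonquadratic games. The constant $C_\gamma$ is not optimized, and the endpoints $\gamma=0,1$ are excluded. We report no experiments.

## 4 How Memory Affects Convergence Rates

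Below, $n=N$ for shared coefficients and $n=2N$ for separate coefficients.

**Corollary 2 (Three regimes).** *Fix $\gamma\in(0,1)$.*

1. *We always have $T_n(\kappa)\ge\kappa\tan^{2n}(\theta/2)$. This is tight up to a factor depending on $\gamma$ when $\kappa\ge16$ and $n\le\log\kappa/(2\log\log\kappa)$.*
2. *The exponent in (3) depends only on $n/\log\kappa$. It decreases strictly from $1$ to $1/(2-\gamma)$ as this ratio goes from $0$ to $\infty$.*
3. *Fix $\eta\in(0,1)$, and let*
$$n^*=\frac{\log\kappa\,\log\log\kappa}{\pi^2(2-\gamma)}.$$
*As $\kappa\to\infty$, the ratio $T_n(\kappa)/\kappa^{1/(2-\gamma)}$ tends to $1$ if $n\ge(1+\eta)n^*$. It tends to $\infty$ if $n\le(1-\eta)n^*$.*

For example, take $\gamma=\frac12$. In the first regime, each shared buffer gives a speedup of $3+2\sqrt2\approx5.8$. Each staggered buffer gives $17+12\sqrt2\approx34$. In the second regime, staggering beats every shared method with the same memory by a power of $\kappa$.

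**Takeaway:** Any positive adversarialness makes acceleration depend on memory. Improving the exponent takes order $\log\kappa$ buffers, and staggering halves the number needed.

## 5 Related Work

**Momentum in games:** The method class and the adversarialness parameter come from [3], the closest work. Negative momentum was proposed in [4], and its suboptimality was studied in [9]. Lucas et al. [5] introduced aggregated momentum and used geometrically spaced time scales for minimization.

**Spectral shapes:** Stationary multistep methods and optimal rates for complex spectra are studied in [6, 8], and are applied to games in [7, 10]. The limiting exponent $1/(2-\gamma)$ is the one that conformal mapping gives for a corner, and we do not claim it as new. Our results concern the dependence on memory and on separate tuning.

**Memory in minimization:** Yarotsky and Velikanov [11] show that stationary finite memory cannot improve the exponent of SGD on power-law quadratics. Yarotsky [12] accelerates using contours with a corner, and approximates them with geometrically spaced buffers. Our shared construction is close in spirit.

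**Asymmetric methods:** Shugart and Altschuler [13] show that treating the players differently improves the optimal rate for quadratic min-max problems by a constant factor. They allow time-varying coefficients. In our setting, with limited memory, the gap is unbounded.

**Control and network synthesis:** Optimal momentum is treated as a gain-margin problem in [2, 14]. We use Bode's gain–phase relation [15]. The gain $(1+\sin\delta)/(1-\sin\delta)=\cot^2(\theta/2)$ of a single phase-lead factor is classical. So are geometric constant-phase networks [16] and the use of elliptic functions for phase approximation [17]. The measure in Lemma 4 is found by the standard method for weighted equilibrium problems [18].

## 6 Conclusion

We determined the best convergence time of recurrently linked momentum at every memory size, for games of bounded adversarialness. Evenly spaced real buffers are optimal up to a constant, and interleaving them between the players doubles their effective number. The corresponding tradeoffs for alternating updates and periodic schedules remain open.

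## Appendix A: Supporting Results

We use the following standard facts about Jacobi functions [19]. Here $\operatorname{sc}=\operatorname{sn}/\operatorname{cn}=\tan\operatorname{am}$, $\operatorname{am}'=\operatorname{dn}$ and $\operatorname{am}F(\delta,k)=\delta$.

- **(E1)** $\operatorname{dn}u=\frac{\pi}{2K}\sum_{j\in\mathbb Z}\operatorname{sech}(\pi jK'/K)\,e^{i\pi ju/K}$. On $[0,K]$ it decreases from $1$ to $k'$, with $(\operatorname{dn}')^2=(1-\operatorname{dn}^2)(\operatorname{dn}^2-k'^2)$. Also $\operatorname{dn}(u+K)=k'/\operatorname{dn}u$.
- **(E2)** For $0<v<K$, $\operatorname{am}(u+v)-\operatorname{am}(u-v)=2\arctan(\operatorname{sc}v\operatorname{dn}u)$.
- **(E3)** (Landen's transformation.) The modulus $\tilde k=2\sqrt k/(1+k)$ has $\tilde k'=\frac{1-k}{1+k}$, $\tilde K=(1+k)K$ and $\tilde K'=(1+k)K'/2$. If $o=\operatorname{sn}(v,k)$ and $0<v<K$, then at argument $(1+k)v$ and modulus $\tilde k$,
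$$(\operatorname{sn},\operatorname{cn},\operatorname{dn})=\frac{\big((1+k)o,\ \sqrt{(1-o^2)(1-k^2o^2)},\ 1-ko^2\big)}{1+ko^2}.$$
- **(E4)** $k^2\sim16e^{-\pi K'/K}$ as $k\to0$, and $k'^2\sim16e^{-\pi K/K'}$ as $k\to1$.

Define the *band width* $w(\tau)$ for $\tau>0$ by

$$\tau=\pi K/K',\qquad w(\tau)=\pi F(\delta,k)/K'.$$

Both quantities increase with $k$. Hence $w$ increases to $w_\infty=2\ell(\delta)=2\log\cot(\theta/2)$.

The ratio $w/\tau=F(\delta,k)/K$ decreases strictly from $1-\gamma$ to $0$. This is because raising $k$ multiplies the integrand of $F$ by an increasing function of $t$.

With $\Lambda_n(X)=X+n\,w(X/n)$, definition (3) reads

$$\Lambda_n(\log T_n(\kappa))=\log\kappa. \tag{4}$$

In particular, the number $w$ in Algorithm 1 equals $w(\tau)$.

### A.1 Characterizing the Phase Margin

For two angles $\psi_A,\psi_B$, write $\bar\psi=(\psi_A+\psi_B)/2$ and $\Delta=(\psi_A-\psi_B)/2$.

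**Lemma 1.** *Let $h_A,h_B$ be nonzero complex numbers with $\arg h_P=\frac\pi2+\psi_P$ and $|\psi_P|<\frac\pi2$. The following are equivalent.*

1. *There are $\lambda_A,\lambda_B>0$ with $(1+h_A/\lambda_A)(1+h_B/\lambda_B)\in[-\tan^2\theta,0]$.*
2. *$\sin\bar\psi\ge\sin\delta\cos\Delta$.*
3. *$\ell(\psi_A)+\ell(\psi_B)\ge2\ell(\delta)$.*

*Proof.* Write the argument of $1+h_P/\lambda_P$ as $\frac\pi2+\psi_P-\eta_P$. As $\lambda_P$ varies, $\eta_P$ ranges over $(0,\frac\pi2+\psi_P)$. By the law of sines, the modulus is $\cos\psi_P/\sin\eta_P$.

The product is negative exactly when $\eta_A+\eta_B=2\bar\psi$, which requires $\bar\psi>0$. In that case $\eta_A=\eta_B=\bar\psi$ is admissible and maximizes $\sin\eta_A\sin\eta_B$. The least modulus of a negative product is therefore

$$\frac{\cos\psi_A\cos\psi_B}{\sin^2\bar\psi}=\frac{\cos^2\Delta}{\sin^2\bar\psi}-1 .$$

Since $1+\tan^2\theta=1/\sin^2\delta$, statements 1 and 2 are equivalent. For statement 3, use $\tanh\ell(\delta)=\sin\delta$ and

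$$\tanh\frac{\ell(\psi_A)+\ell(\psi_B)}2=\frac{\tan\psi_A+\tan\psi_B}{\sec\psi_A+\sec\psi_B}=\frac{\sin\bar\psi}{\cos\Delta}.\qquad\square$$

For $E\subset\mathbb R$, define

$$\Phi_E(\xi)=\frac12\int_E\operatorname{sech}(\xi-y)\,dy .$$

Then $\Phi_{\mathbb R}=\pi/2$. The argument of $(s+e^u)/(s+e^v)$ at $s=ie^\xi$ is $\Phi_{[u,v]}(\xi)$.

The next lemma shows that both periodic band patterns fit the same margin.

**Lemma 2.** *Let $\tau=\pi K/K'$ and $w=w(\tau)$.*

1. *For $E=[-\frac w2,\frac w2]+\tau\mathbb Z$, we have $\tan\Phi_E(\xi)=\tan\delta\,\operatorname{dn}(2K\xi/\tau)$. In particular, $\Phi_E\le\delta$.*
2. *For $E=[-w,w]+2\tau\mathbb Z$, we have $\ell(\Phi_E)+\ell(\Phi_{E+\tau})\le2\ell(\delta)$.*

*Proof.* Poisson summation and (E1) give

$$\sum_j\operatorname{sech}(y-j\tau)=\frac{2K}\tau\operatorname{dn}\frac{2Ky}{\tau}.$$

Integrate this and apply (E2). Intervals of any width $w_1<\tau$ centered on $\tau\mathbb Z$ then give

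$$\tan\Phi_E(\xi)=\operatorname{sc}(Kw_1/\tau)\,\operatorname{dn}(2K\xi/\tau). \tag{5}$$

Since $Kw/\tau=F(\delta,k)$, this proves part 1.

For part 2, apply (5) with period $2\tau$ and width $2w$. By (E3), the modulus is $\tilde k$ and the argument of $\operatorname{sc}$ is $(1+k)F(\delta,k)$. All Jacobi functions below are evaluated at this argument and modulus.

Put $r_A=\tan\Phi_E$ and $r_B=\tan\Phi_{E+\tau}$. By (E1), both lie in $[\tilde k'\operatorname{sc},\operatorname{sc}]$, and their product is the constant $\tilde k'\operatorname{sc}^2$. So $r_A^2+r_B^2$ is largest at the endpoints, and

$$
\cosh\big(\ell(\Phi_E)+\ell(\Phi_{E+\tau})\big)=\sqrt{(1+r_A^2)(1+r_B^2)}+r_Ar_B\le\frac{\operatorname{dn}+\tilde k'\operatorname{sn}^2}{\operatorname{cn}^2}.
$$

By (E3) with $o=\sin\delta$, the right side equals

$$\frac{1-k^2o^4+(1-k^2)o^2}{(1-o^2)(1-k^2o^2)}=\frac{1+o^2}{1-o^2}=\cosh2\ell(\delta).\qquad\square$$

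### A.2 Bounding Phase by Degree

The number of buffers enters the lower bound through the following estimate.

**Lemma 3.** *Every nonzero polynomial $Q$ satisfies*

$$\int_0^\infty\left|\log\left|\frac{Q(-\nu)}{Q(\nu)}\right|\right|\frac{d\nu}\nu\le\frac{\pi^2}2\deg Q .$$

*Proof.* Factor $Q$. A root at $0$ contributes nothing. A root $\zeta\ne0$ contributes at most $\log\frac{\nu+|\zeta|}{|\nu-|\zeta||}$ to the integrand. The integral of this against $d\nu/\nu$ is $4\sum_{j\ge0}(2j+1)^{-2}=\pi^2/2$. $\square$

We next bound an angle by a mixture of logarithms to which Lemma 3 will apply. Let

$$G(\psi,a)=\log\left|\frac{\sin(\psi+a)}{\sin(\psi-a)}\right| .$$

**Lemma 4.** *For every $\tau>0$, there are $c\ge0$ and a finite, positive, nonatomic measure $\sigma$ on $(0,\delta]$ such that*

$$\psi\le c+\int G(\psi,a)\,d\sigma(a)\quad\text{for }|\psi|\le\delta,\qquad\text{and}\qquad c\tau+\pi^2|\sigma|=\frac\pi2\,w(\tau).$$

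*Here $|\sigma|$ is the total mass.*

*Proof.* Let $k$ correspond to $\tau$. Put $t_1=\tan\delta$, $t_0=k't_1$ and $\Gamma=\sqrt{(1+t_1^2)/(1+t_0^2)}$. In the variable $t=\tan a$, take

$$d\sigma=\frac{\Gamma}{\pi(1+t^2)}\sqrt{\frac{t^2-t_0^2}{t_1^2-t^2}}\;dt\qquad(t_0<t<t_1).$$

With $r=\tan\psi$, the integral in the lemma is $U(r)=\int\log\left|\frac{r+t}{r-t}\right|d\sigma$. This function is odd. It is continuous because the density lies in $L^{3/2}$.

*The inequality.* For $y\notin[t_0^2,t_1^2]$,

$$\int\frac{2t\,d\sigma}{t^2-y}=\frac1{1+y}\left(1-\Gamma\sqrt{\frac{y-t_0^2}{y-t_1^2}}\right), \tag{6}$$

where the square root tends to $1$ at infinity. Indeed, the right side has a removable singularity at $-1$ and vanishes at infinity. Stieltjes inversion across the cut gives the stated density.

The derivative $U'(r)$ is the real part of (6) at $y=r^2$. It is less than $1/(1+r^2)$ on $(0,t_0)$, and equals $1/(1+r^2)$ on $(t_0,t_1)$. So the odd function $\arctan r-U(r)$ increases on $[0,t_0]$ and equals a constant $c>0$ on $[t_0,t_1]$. This proves the inequality, with equality when $\tan\psi\in[t_0,t_1]$.

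*The mass.* Consider

$$V(r)=\int_0^K\log\left|\frac{\operatorname{dn}u+r}{\operatorname{dn}u-r}\right|du .$$

Substituting $y=\operatorname{dn}^2u$ shows that $V'(r)$ is the real part of the boundary value of

$$\int_{k'^2}^1\frac{dy}{(y-r^2)\sqrt{(1-y)(y-k'^2)}}=\frac\pi{\sqrt{(k'^2-r^2)(1-r^2)}} .$$

This real part vanishes on $(k',1)$. Integrating from $V(0)=0$ gives $V=\pi K'$ on $[k',1]$.

Now take $\psi=\Phi_E(\xi)$ from Lemma 2(1). Its tangent lies in $[t_0,t_1]$, so equality holds for every $\xi$. Integrate that equality over $0\le\xi\le\tau$. The left side gives $\pi w/2$. The right side gives $c\tau+\frac\tau K\,\pi K'|\sigma|=c\tau+\pi^2|\sigma|$. $\square$

### A.3 Theorem 1 Proof

We may assume that $\kappa>4$ and that $\rho=(T-1)/(T+1)$ is positive. Put $X=\log T$. Let $n=N+1$ in the shared case and $n=N_A+N_B+2$ otherwise.

**Step 1: Fast convergence requires phase.** Define

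$$h_P=\frac{p_P+q_P}{p_P+\kappa q_P}.$$

By (2) with $C=0$, the polynomial $p_P+\lambda q_P$ has no root in $|z|>\rho$ for any $\lambda\in[1,\kappa]$. So $h_P$ is holomorphic there and omits $(-\infty,0]$. Also $h_P(1)=1/\kappa$ and $h_P(\infty)=1$.

The function $\sqrt{h_P}$ has positive real part and is real on the real axis. Harnack's inequality in the variable $\rho/z$ gives

$$\sqrt{\frac{h_P(1/\rho)}{h_P(1)}}\le\frac{(1+\rho)^2}{1+\rho^2}\le2 .$$

From now on, regard $h_P$ as a function of $s=(z-1)/(z+1)$. It is a real rational function of degree at most $N_P+1$, with $h_P(1/T)\le4/\kappa$ and $h_P(1)=1$. Its principal logarithm is holomorphic on the closed right half-plane, including infinity.

Write $\arg h_P=\frac\pi2+\psi_P$. The Poisson–Schwarz formula gives, for $s>0$,

$$\log h_P(s)=\log h_P(\infty)-\frac2\pi\int_0^\infty\frac{\nu\arg h_P(i\nu)}{\nu^2+s^2}\,d\nu .$$

Subtract the values at $s=1$ and $s=1/T$, and average over the players. We obtain

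$$
\log\frac\kappa4\le X+\frac2\pi\int_0^\infty\bar\psi(i\nu)\,W(\nu)\,\frac{d\nu}\nu,\qquad W(\nu)=\frac{\nu^2}{\nu^2+T^{-2}}-\frac{\nu^2}{\nu^2+1}. \tag{7}
$$

Here $0\le W\le1$ and $\int_0^\infty W\,d\nu/\nu=X$.

**Step 2: Stability limits phase.** We claim that on $\Re s\ge0$,

$$\bar\psi>0\quad\Longrightarrow\quad\sin\bar\psi\le\sin\delta\cos\Delta . \tag{8}$$

Each $\psi_P$ is less than $\pi/2$, so $\bar\psi>0$ implies $|\psi_P|<\pi/2$.

If (8) fails, then by continuity it fails at a point corresponding to a finite $z$ with $|z|>1$. Lemma 1 then gives $\lambda_A,\lambda_B>0$ and $0\le t\le\tan\theta$ such that $\operatorname{diag}(h_A,h_B)+J_0$ is singular, where

$$J_0=\begin{bmatrix}\lambda_A&t\sqrt{\lambda_A\lambda_B}\\-t\sqrt{\lambda_A\lambda_B}&\lambda_B\end{bmatrix}.$$

Set $J=(I+\kappa J_0)(I+J_0)^{-1}$, so that

$$J-I=(\kappa-1)(I+J_0^{-1})^{-1},\qquad\kappa I-J=(\kappa-1)(I+J_0)^{-1}.$$

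Having numerical range in $\{\lambda\neq0:|\arg\lambda|\le\theta\}$ is preserved by sums and inverses. Thus $J-I$, $\kappa I-J$ and $J$ all have this property. In particular, the diagonal entries of $J$ lie in $[1,\kappa]$. Its off-diagonal entries are opposite, so $J$ is the Jacobian of a game in $\mathcal G(\kappa,\gamma)$.

Finally,

$$\big(\operatorname{diag}(p_P)+\operatorname{diag}(q_P)J\big)(I+J_0)=\operatorname{diag}(p_P+\kappa q_P)\big(\operatorname{diag}(h_P)+J_0\big).$$

By (2), $z$ is an eigenvalue of $R$. This contradicts $\rho(R)\le1$ and proves (8). In particular, $\bar\psi\le\delta$ everywhere.

**Step 3: Shared coefficients.** Take $c$ and $\sigma$ from Lemma 4 with $\tau=X/n$. Write $h_P=u_P/v_P$ with coprime real polynomials, and set

$$Z_P(\nu)=-i\,u_P(i\nu)\,v_P(-i\nu).$$

This polynomial has degree at most $2(N_P+1)$. For real $\nu$ it is nonzero, has argument $\psi_P$, and satisfies $Z_P(-\nu)=-\overline{Z_P(\nu)}$.

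In the shared case, $Q_a(\nu)=\Im(e^{-ia}Z_A(\nu))$ is a real polynomial of degree at most $2n$. It satisfies

$$Q_a(\pm\nu)=|Z_A(\nu)|\sin(\bar\psi\mp a).$$

Wherever $\bar\psi>0$, Lemma 4 therefore gives

$$\bar\psi\le c+\int\log\left|\frac{Q_a(-\nu)}{Q_a(\nu)}\right|d\sigma(a). \tag{9}$$

**Step 4: Separate coefficients.** Now one player's phase may exceed $\delta$. We replace the two phases by two angles in $[-\delta,\delta]$ with the same mean, in a way that keeps a polynomial description.

Define real polynomials in $\nu$, each of degree at most $2n$, by

$$Y_1+iY_2=Z_AZ_B,\qquad Y_3=\Re(Z_A\overline{Z_B}),\qquad Y_4=\frac{Y_1+\sin^2\!\delta\;Y_3}{\cos^2\delta}.$$

In this case we take

$$Q_a=Y_1^2+Y_2^2+Y_3Y_4-(Y_3+Y_4)(Y_1\cos2a+Y_2\sin2a).$$

Then $\deg Q_a\le4n$. Since $Y_2$ is odd and the other three are even, $Q_a(-\nu)=Q_{-a}(\nu)$. Substituting $Y_1=\cos^2\!\delta\,Y_4-\sin^2\!\delta\,Y_3$ and expanding gives

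$$Q_\delta=\big(Y_2-\sin\delta\cos\delta\,(Y_3+Y_4)\big)^2\ge0. \tag{10}$$

Fix $\nu$ with $\bar\psi>0$, and let $r=|Z_AZ_B|$. Then

$$Y_1+iY_2=re^{2i\bar\psi},\qquad Y_3=r\cos2\Delta\in(-r,r].$$

Squaring (8) gives $Y_4\ge r$. In particular, $Y_3+Y_4>0$. Put

$$\Omega=\frac{r^2+Y_3Y_4}{r(Y_3+Y_4)},\qquad\text{so that}\qquad Q_a=r(Y_3+Y_4)\big(\Omega-\cos(2\bar\psi-2a)\big).$$

We have $\Omega\le1$ because $(r-Y_3)(Y_4-r)\ge0$. We have $\Omega\ge\cos(2\delta-2\bar\psi)$ by (10). Hence $\Omega=\cos2\chi$ for some $\chi\in[0,\delta-\bar\psi]$, and

$$Q_a=2r(Y_3+Y_4)\,\sin(\bar\psi+\chi-a)\,\sin(\bar\psi-\chi-a).$$

Both angles $\bar\psi\pm\chi$ lie in $[-\delta,\delta]$. Applying Lemma 4 to each and averaging gives

$$\bar\psi\le c+\frac12\int\log\left|\frac{Q_a(-\nu)}{Q_a(\nu)}\right|d\sigma(a). \tag{11}$$

**Step 5: Integration.** If $\bar\psi$ is positive at some $\nu$, the factorizations above show that $Q_a\equiv0$ for at most two values of $a\in(0,\delta]$. These values have $\sigma$-measure zero.

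Integrate (9) or (11) against $W\,d\nu/\nu$ over $\{\bar\psi>0\}$, and apply Lemma 3. In both cases,

$$\int_0^\infty\bar\psi\,W\,\frac{d\nu}\nu\le cX+n\pi^2|\sigma|=\frac\pi2\,n\,w(X/n).$$

This bound is trivial if $\bar\psi$ is never positive. By (7), $\log(\kappa/4)\le\Lambda_n(X)$. By (4), $T\ge T_n(\kappa/4)$. $\square$

### A.4 Theorem 2 Proof

We use the notation of Algorithm 1, where $L=1+w_\infty$. The constants $c_1,c_2,c_3>0$ below depend only on $\gamma$, and not on $D$.

Since $\log\kappa+D=X+nw\le2X$, taking $D>4L$ ensures that $\xi_-<\xi_+$. Let $E_P$ be the union of the intervals kept by player $P$.

**Step 1: The output is aggregated momentum.** Kept intervals have $1\le j\le n-1$. After step 4 of the algorithm, each player therefore has at most $N-1$ of them. A player's intervals are disjoint because $w<\tau$, and they lie in $(-\infty,0)$.

Under $s=(z-\rho)/(z+\rho)$,

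$$\frac{s-\varepsilon}{1-s}=\frac{z-1}{1+\rho},\qquad\frac{s+e^u}{s+e^v}=\frac{1+e^u}{1+e^v}\cdot\frac{z-\rho\tanh(-u/2)}{z-\rho\tanh(-v/2)} .$$

So $(z-1)/(zf_P)$ vanishes at infinity and has a positive leading coefficient. It has at most $N$ poles, all simple and in $[0,\rho)$, and its zeros strictly interlace them. Its residues $\alpha_i$ are therefore positive.

The resulting method has $p_P/q_P=f_P$, and $q_P\ne0$ on $|z|\ge\rho$. By (2), we will have $\rho(R)<\rho$ once we show that

$$\operatorname{diag}(f_A(s)I,f_B(s)I)+J \tag{12}$$

is nonsingular for $\Re s\ge0$, $s\ne1$, including $s=\infty$.

**Step 2: The phases satisfy (1) on $[\xi_-,\xi_+]$.** Write $\arg f_P(ie^\xi)=\frac\pi2+\psi_P(\xi)$. Then

$$\psi_P=\Phi_{E_P}+\Phi_{(-\infty,\log\varepsilon]}+\Phi_{[0,\infty)}\in(0,\tfrac\pi2). \tag{13}$$

Put $g(\xi)=e^{y_0-\xi}+e^{\xi-y_n}$, which is at most $2$ on $[\xi_-,\xi_+]$. The last two terms of (13) sum to

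$$\arctan(\varepsilon e^{-\xi})+\arctan(e^\xi)\le e^{-D}g(\xi).$$

The discarded intervals compensate for these terms. Every $I_j$ with $0\le j\tau\le1$ is discarded and lies within distance $L$ of $y_0$. Their lengths sum to at least $w(\tau)/\min(\tau,1)\ge w(1)$. The same holds near $y_n$.

Since $\operatorname{sech}y\ge e^{-|y|}$, discarding these intervals lowers the sum of the players' phases by at least $c_1g$ on $[\xi_-,\xi_+]$. Lemma 2 and $\ell'=\sec\ge1$ then give

$$\ell(\Phi_{E_A})+\ell(\Phi_{E_B})\le2\ell(\delta)-c_1g .$$

In particular, each $\Phi_{E_P}$ is at most $\ell^{-1}(2\ell(\delta))<\pi/2$. The function $\ell$ is Lipschitz on a slightly larger range. So for large $D$,

$$\ell(\psi_A)+\ell(\psi_B)\le2\ell(\delta)-c_1g+c_2e^{-D}g<2\ell(\delta).$$

**Step 3: The moduli cover the spectrum.** Every factor of $|f_P(ie^\xi)|$ increases with $\xi$. Between $\xi_-$ and $\xi_+$, the log-modulus of $(s-\varepsilon)/(1-s)$ grows by at least $X-2L-\log2$. The log-modulus of the product grows by

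$$
\int_{E_P}\left(\frac1{1+e^{2(\xi_--y)}}-\frac1{1+e^{2(\xi_+-y)}}\right)dy\ \ge\int_{E_P}\left(1-e^{2(\xi_--y)}-e^{2(y-\xi_+)}\right)dy\ \ge|E_P|-1 .
$$

Each player keeps at least $(X-2L-2w_\infty)/(m\tau)-2$ intervals of length $mw$. Hence $|E_P|\ge nw-2L-6w_\infty$.

The total growth is therefore at least $X+nw-c_3=\log\kappa+D-c_3$. For large $D$,

$$|f_P(ie^{\xi_+})|>\kappa(1+\tan\theta)\ge\|J\| .$$

**Step 4: No eigenvalue lies on $|z|=\rho$.** By conjugation, it suffices to consider $s=ie^\xi$ with $\xi\in[-\infty,\infty]$.

If $\xi\le\xi_-$, then $|f_P|\le\frac12$, while $\Re(v^*Jv)\ge\|v\|^2$. If $\xi\ge\xi_+$, then both $|f_P|$ exceed $\|J\|$. In either case (12) is nonsingular.

For the remaining $\xi$, suppose $(x,y)\neq0$ is in the kernel of (12). Then

$$f_A\|x\|^2+x^*H_Ax=-x^*Cy,\qquad f_B\|y\|^2+y^*H_By=\overline{x^*Cy}.$$

Since $\Im f_P>0$, both $x$ and $y$ are nonzero. Let $\lambda_A=x^*H_Ax/\|x\|^2$ and $\lambda_B=y^*H_By/\|y\|^2$. Multiplying the two equations gives

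$$\left(1+\frac{f_A}{\lambda_A}\right)\left(1+\frac{f_B}{\lambda_B}\right)=-\frac{|x^*Cy|^2}{(x^*H_Ax)(y^*H_By)}\in[-\tan^2\theta,0].$$

By Lemma 1, this contradicts Step 2.

**Step 5: No eigenvalue lies outside.** Every game can be joined to $J=I$ within the class. First shrink $C$ to zero, and then move each $H_P$ to $I$. By Step 4, no eigenvalue of $R$ crosses $|z|=\rho$ along this path. It remains to show that $f_P+1$ has no zero in $\Re s>0$.

By (13), $f_P(i\nu)+1$ lies in the upper half-plane for $0<\nu<\infty$. The values $f_P(0)$ and $f_P(\infty)$ are negative, with $|f_P(0)|\le\frac12$ and $|f_P(\infty)|>1$. So $f_P(i\nu)+1$ is positive at $\nu=0$ and negative at $\nu=\infty$.

Its argument thus increases by $2\pi$ along the whole imaginary axis. By the argument principle, the right half-plane contains one more pole than zeros. The only pole there is the simple pole at $s=1$, so there are no zeros.

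The convergence time is therefore at most $1/\varepsilon=e^{X+2D}$. Since $\Lambda_n$ has slope at least $1$, we have $X\le\log T_n(\kappa)+D$. This proves both bounds with $C_\gamma=e^{3D}$.

For shared coefficients, (2) is the product of $p+\lambda q$ over the eigenvalues $\lambda$ of $J$. Every $\lambda\in S$ is an eigenvalue of the scalar game with $H_A=H_B=\Re\lambda$ and $C=\Im\lambda$. So the shared bound holds for every real Jacobian with spectrum in $S$. $\square$

### A.5 Proofs of the Corollaries

**Corollary 1.** Since $w$ is increasing and bounded by $w_\infty$, we have $\Lambda_{n+i}\le\Lambda_n+i\,w_\infty$. As $\Lambda_n$ has slope at least $1$,

$$T_n(\kappa)\le4e^{i\,w_\infty}\,T_{n+i}(\kappa/4)\qquad(i=1,2).$$

Combine this with Theorems 1 and 2. $\square$

**Corollary 2.** Put $X=\log T_n(\kappa)$ and $\tau=X/n$.

*Part 1.* By (4),

$$X=\log\kappa-nw_\infty+n\big(w_\infty-w(\tau)\big).$$

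The last term is nonnegative, which gives the lower bound.

Since $\delta<\pi/2$, the function $\pi F(\delta,k)/K'$ is smooth in $k'^2$ near $0$. By (E4), $w_\infty-w(\tau)=O(e^{-\tau})$. In the stated range, $X\ge\frac12\log\kappa$ gives $\tau\ge\log\log\kappa$. The last term is therefore $O(1)$.

*Part 2.* The modulus $k$ in (3) decreases from $1$ to $0$ as $n/\log\kappa$ grows. The claim follows from the monotonicity of $F(\delta,k)/K$.

*Part 3.* Let $d(\tau)=1-\gamma-w(\tau)/\tau>0$. Expanding at $k=0$ gives

$$d=\frac{\sin2\delta}{4\pi}\,k^2+O(k^4).$$

Also $d\to1-\gamma$ as $\tau\to\infty$. By (E4), $d(\tau)=\Theta_\gamma(e^{-\pi^2/\tau})$ on all of $(0,\infty)$.

With $X_0=\log\kappa/(2-\gamma)$, equation (4) becomes

$$X-X_0=\frac{X\,d(X/n)}{2-\gamma}=\Theta_\gamma\big(Xe^{-\pi^2n/X}\big). \tag{14}$$

Note that $n^*\sim X_0\log X_0/\pi^2$.

If $n\le(1-\eta)n^*$, then $X\ge X_0$ shows that (14) tends to infinity.

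If $n\ge(1+\eta)n^*$, then $(X_0+1)\,d\big((X_0+1)/n\big)\to0$. Hence $\Lambda_n(X_0+1)>\log\kappa$ for large $\kappa$, which gives $X\le X_0+1$. So (14) tends to zero. $\square$
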